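# On the Length of the Path: A Sum Rule for ROC Curves Obtained by Varying Cost Asymmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

An ROC curve can be built by retraining a linear classifier for each ratio of the two misclassification costs. Such a curve may double back on itself, because a point can change its predicted label many times as the ratio grows. We determine for which convex losses this wandering can be bounded. For the square loss we prove a sharp sum rule: the sum of all the cost ratios at which a random positive example changes label has expectation at most one. This holds in every dimension, for every distribution with second moments and for every amount of regularization. We also show that the largest possible length of the curve over cost ratios between $1/R$ and $R$ is of order exactly $\sqrt R$. In contrast, with the hinge, logistic or erf loss in dimension four, the ROC curve can follow any continuous curve in the unit square, to any accuracy, while the cost ratio moves by an arbitrarily small amount. Under a mild regularity condition, the only convex losses with a distribution-free bound on the length are the square loss and the exponential loss, for which retraining does not change the slope.

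## 1 Introduction

Sweeping the intercept of a trained classifier produces a Receiver Operating Characteristic (ROC) curve that moves only up and to the right. Bach et al. (2004, 2006) proposed sweeping the asymmetry of the training costs instead, so that the slope adapts to each operating point. They found that the resulting curve often has strong concavities, and they analyzed its two ends for mixtures of Gaussians. The same family of classifiers has since been used to estimate optimal ROC curves (Luckett et al., 2018) and to estimate class probabilities, which are read from the asymmetry at which a point changes label (Wang et al., 2008).

Both uses are easiest to interpret when each point changes label once. This can fail, and Lee and Scott (2010) add constraints to the support vector machine (SVM) to enforce it. Existing theory describes the limit of extreme asymmetry (Glasserman and Li, 2021), and shows that SVM regularization paths can have exponentially many pieces when the dimension grows (Gärtner et al., 2012). Neither result says how much probability mass can cross the decision boundary back and forth. In this paper, we ask how long the ROC curve can be.

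In Section 3, we give the answer for the square loss. The decision value at a point is then a rational function of the cost ratio, so in dimension $d$ it has at most $d+1$ zeros. We know of no earlier bound that is free of the dimension. We prove two, and show that their exponents cannot be improved. The main idea is to let the cost ratio be a complex number. At imaginary ratios the classifier has mean square exactly one, and Carleman's formula converts this into a bound on its real zeros. Counting zeros in this way is a classical source of sum rules in spectral theory (Zakharov and Faddeev, 1971; Killip and Simon, 2003; Borichev et al., 2009), from which we borrow the method.

In Section 4, we show that no such bound holds for any other loss, except the exponential loss. It is known that a small amount of well-placed mass can mislead a convex loss (Long and Servedio, 2010; Ben-David et al., 2012). We use such mass to make the slope compute a neural network whose input is the cost ratio. The approximation theorem of Leshno et al. (1993) then lets us draw any curve. The argument fails for the square loss because the activation function of the network is affine.

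## 2 Problem overview

We consider data $x\in\mathbb R^d$, labels $y\in\{-1,1\}$ and affine functions $f(x)=w^\top x+b$. A point is classified as positive when $f(x)\geqslant0$. We write $p_\pm>0$ for the class probabilities, $P_\pm$ for the class conditional distributions, and $E_\pm$ for the corresponding expectations. These may be population or empirical quantities.

### 2.1 Asymmetric costs and loss functions

A *loss* is a convex function $\phi:\mathbb R\to[0,\infty)$ that is twice continuously differentiable near $0$, with $\phi'(0)<0$. Examples are the square loss $\frac12(s-1)^2$, the hinge loss $\max\{1-s,0\}$, the logistic loss $\log(1+e^{-s})$, and the erf loss of Bach et al. (2004). The last three are Lipschitz. We call $\phi$ *exponential* if $\phi(s)=Ae^{-cs}+B$ for constants $A,B,c$.

Given an asymmetry $\gamma\in(0,1)$, the classifier minimizes

$$\gamma p_+E_+\phi(f(x))+(1-\gamma)p_-E_-\phi(-f(x))+\frac\lambda2\|w\|^2. \tag{1}$$

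We keep $\lambda\geqslant0$ fixed. In the notation of Bach et al., we follow a line on which $C_++C_-$ is constant. We index the minimizers $f_\rho$ by the *cost ratio*

$$\rho=\frac{\gamma p_+}{(1-\gamma)p_-}\in(0,\infty).$$

### 2.2 Switching ratios and length

The ROC curve is $\rho\mapsto(u(\rho),v(\rho))$, where $u(\rho)=P_-(f_\rho\geqslant0)$ and $v(\rho)=P_+(f_\rho\geqslant0)$. Its *length* $L(I)$ over an interval $I$ of ratios is the total variation of $u$ on $I$ plus that of $v$. A monotone curve has length at most $2$.

The *switching ratios* $\rho_1(x),\rho_2(x),\dots$ of a point $x$ are the zeros of $\rho\mapsto f_\rho(x)$ in $(0,\infty)$. For the square loss we list them with multiplicity.

The Bayes classifier provides a reference. It switches once, at the likelihood ratio $\rho_1(x)=(dP_-/dP_+)(x)$. When the two distributions are mutually absolutely continuous, it therefore satisfies

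$$E_+\,\rho_1(x)=1,\qquad E_-\,\rho_1(x)^{-1}=1. \tag{2}$$

## 3 Bounding the ROC curve for the square loss

In this section $\phi$ is the square loss and $P_\pm$ have finite second moments. We define two quadratic forms on affine functions:

$$Q_\pm(f)=E_\pm f(x)^2+\frac{\lambda}{p_\pm}\|w\|^2.$$

We assume that $Q_++Q_-$ is positive definite, so that $f_\rho$ is unique. This is automatic if $\lambda>0$. Otherwise it holds once we restrict to the affine hull of the data.

### 3.1 A sum rule

A linear classifier can be far from the Bayes classifier and can switch many times. Nevertheless, Eq. (2) remains true as an inequality when we add up *all* of its switching ratios (see Appendix A for a proof).

**Proposition 1 (sum rule)** *In every dimension and for every $\lambda\geqslant0$,*

$$E_+\sum_k\rho_k(x)\leqslant1,\qquad E_-\sum_k\rho_k(x)^{-1}\leqslant1. \tag{3}$$

*More generally, let $P'_\pm$ be test distributions with $E'_\pm f(x)^2\leqslant\kappa_\pm Q_\pm(f)$ for all affine $f$. Then Eq. (3) holds under $P'_\pm$, with right-hand sides $\kappa_\pm$.*

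The constant is optimal. If $\lambda=0$ and both classes have as support the vertices of a simplex, then $f_\rho=(\rho P_+-P_-)/(\rho P_++P_-)$ at each vertex, and Eq. (3) becomes Eq. (2).

The second statement covers validation data. If we train on a sample and test on a population with nonsingular class covariances, the law of large numbers lets us take $\kappa_\pm\to1$ as the sample grows. It also covers a single test point: if $\lambda=0$ and the positive class has mean $\mu_+$ and nonsingular covariance $\Sigma_+$, then

$$\sum_k\rho_k(x)\leqslant1+(x-\mu_+)^\top\Sigma_+^{-1}(x-\mu_+)\quad\text{for every }x.$$

Since the dimension does not appear, the proposition applies to kernel classifiers on finite samples as well.

The sum rule also relates training and testing asymmetries along the entire curve. Suppose that the curve is smooth and increases from $(0,0)$ to $(1,1)$. Written as a ratio, the testing asymmetry of Bach et al. is $\rho^*=du/dv$. Eq. (3) then gives

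$$\int\rho\,dv\leqslant\int\rho^*\,dv,\qquad\int\frac{du}{\rho}\leqslant\int\frac{du}{\rho^*},$$

since both right-hand sides equal one. In this averaged sense, the testing asymmetry is at least as extreme as the training asymmetry, in both directions.

### 3.2 The length of the curve

The first inequality in Eq. (3) gives little weight to switches at small ratios. A second inequality controls them (see Appendix A).

**Proposition 2 (square-root sum rule)** *In every dimension and for every $\lambda\geqslant0$,*

$$E_+\sum_k\rho_k(x)^{1/2}\leqslant5,\qquad E_-\sum_k\rho_k(x)^{-1/2}\leqslant5.$$

*Under the test distributions of Proposition 1, the bounds are $5\kappa_\pm$.*

For almost every $x$, the set $\{\rho:f_\rho(x)<0\}$ is a finite union of open intervals. Their endpoints in $(0,\infty)$ are switching ratios, and an endpoint shared by two intervals is a multiple zero. Hence the variation of $v$ on an interval $I$ is at most $E_+\#\{k:\rho_k(x)\in I\}$. By Propositions 1 and 2, the variation of $v$ on $[\rho_0,\infty)$ is therefore at most $\min\{1/\rho_0,\,5/\sqrt{\rho_0}\}$. The same reasoning applies to $u$. This proves the first half of the next result, and the second half is proved in Appendix B.

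**Proposition 3 (length for the square loss)** *For every $R\geqslant1$,*

$$L([1/R,R])\leqslant\min\{2R,\ 10\sqrt R\}.$$

*Conversely, for every integer $n\geqslant1$, there is a distribution in dimension $n+1$ for which, with $\lambda=0$,*

$$L\big([1/(160n^2),\,1]\big)\geqslant n/2.$$

*Its negative class is Gaussian, and its positive class is a mixture of a Gaussian and a point mass.*

The worst-case length is thus of order $\sqrt R$ as $R\to\infty$. In the example, three quarters of the positive class switch $n$ times at ratios of order $n^{-2}$, so $E_+\sum_k\rho_k^s$ is unbounded for $s<1/2$. For $s>1$ it is unbounded already in the simplex example. Since $\rho^s\leqslant\rho+\sqrt\rho$ for the remaining exponents, *the quantity $E_+\sum_k\rho_k^s$ has a universal bound if and only if $1/2\leqslant s\leqslant1$.*

## 4 Drawing arbitrary curves with other losses

One might expect a weaker form of Proposition 3 for other losses, at least for smooth ones or in a fixed dimension. We now show that for the usual losses there is none.

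### 4.1 Every curve occurs

**Proposition 4 (other losses)** *Let $\phi$ be a loss that is neither quadratic nor exponential. There is a square $S\subset[0,1]^2$ with nonempty interior, depending only on $\phi$, with the following property.*

*For every continuous curve $\Gamma:[0,1]\to S$, every $\varepsilon>0$ and every $\lambda\geqslant0$, there are a dimension $d$, a compactly supported distribution, and an increasing affine map $t\mapsto\rho(t)$ from $[0,1]$ into $(1-\varepsilon,1+\varepsilon)$, such that for all $t$ a minimizer $f_{\rho(t)}$ exists and every minimizer has its ROC point within $\varepsilon$ of $\Gamma(t)$.*

*If $\phi$ is not a polynomial, we can take $d=4$. If $\phi$ is Lipschitz, we can take $S=[0,1]^2$.*

For example, the ROC curve of an SVM or of logistic regression can pass from nearly perfect to nearly always wrong, and back, a thousand times while the cost ratio changes by one percent. Training and testing use the same distribution here, so overfitting plays no part.

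The proof, in Appendix C, has three steps:

- We find a two-dimensional problem in which a heavy atom lies on the decision boundary, and its decision value has zero derivative in $\rho$. One coordinate of the slope does move, and serves as a clock.
- We add light, distant points that make further coordinates of the slope follow prescribed functions of the clock.
- We spread the atom slightly, so that these coordinates determine what fraction of each class is classified as positive.

### 4.2 Which losses give a bounded curve

**Proposition 5 (classification of losses)** *Let $\lambda=0$ and $R>1$. The length $L([1/R,R])$ is bounded, uniformly over all dimensions and all compactly supported distributions for which minimizers exist, if and only if $\phi$ is quadratic or exponential.*

Indeed, a quadratic loss gives the same classifiers as the square loss, so Proposition 3 applies. For an exponential loss, strict convexity makes the minimizer unique almost everywhere, and substitution in Eq. (1) gives $f_\rho=f_1+(\log\rho)/(2c)$. The curve is then monotone.

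For any other loss, we apply Proposition 4 to a curve that crosses $S$ many times. In that construction the set of minimizers is nonempty and bounded, so the objective is coercive. The objectives for different ratios are within constant factors of each other, so minimizers exist for all ratios.

## 5 Conclusion

We have shown that the choice of loss decides whether an ROC curve obtained by varying the asymmetry has any distribution-free bound on its length. Without regularization, the exponential loss moves only the intercept. The square loss moves the slope, but its switching ratios obey the same moment bound as a likelihood ratio. Every other loss can produce curves of unbounded length, and Lipschitz losses can produce any shape in the ROC plane.

The negative results are worst-case statements and rely on light, distant points. We have not optimized the constant $5$ in Proposition 2, and we do not know whether four is the smallest possible dimension in Proposition 4.

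## A Proof of the sum rules

Exchanging the classes replaces $\rho$ by $1/\rho$ and $f$ by $-f$, so we only treat the positive class.

### A.1 Reduction to matching moments

We say that a distribution $P$ *represents* a quadratic form $Q$ if $E_Pf(x)^2=Q(f)$ for all affine $f$. We use the same letter for a quadratic form and its bilinear form.

**Lemma 1** *Every positive semidefinite form $Q$ with $Q(1)=1$ is represented by a possibly degenerate Gaussian. If $\kappa>1$ and $E_{P'}f^2\leqslant\kappa Q(f)$ for all affine $f$, then $Q$ is also represented by $\kappa^{-1}P'+(1-\kappa^{-1})P''$ for some such Gaussian $P''$.*

*Proof.* Take the mean $\mu_j=Q(x_j,1)$ and the covariance $\Sigma_{jk}=Q(x_j-\mu_j,x_k-\mu_k)$. For the second statement, apply the first to the form $(\kappa Q(f)-E_{P'}f^2)/(\kappa-1)$. ∎

The sums in Propositions 1 and 2 are nonnegative. It is therefore enough to bound their expectations by $1$ and $5$ under every $P$ that represents $Q_+$. Lemma 1, with $\kappa$ decreasing to $\kappa_+$, then gives the bounds under $P'_+$. The choice $P'_+=P_+$ allows $\kappa_+=1$. We fix such a $P$ and write $E$ for its expectation.

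### A.2 The path at complex cost ratios

Up to a positive factor, Eq. (1) equals $\rho\,Q_+(f-1)+Q_-(f+1)$. Choose a basis $(e_i)$ of the affine functions that is orthogonal for both forms, with $Q_+(e_i)\in\{0,1\}$. Let $r_i=Q_-(e_i)$, and write the constant function as $1=\sum_ic_ie_i$.

If $Q_+(e_i)=0$, then $e_i=0$ almost surely under $P$, and we drop that index. Minimizing one coordinate at a time gives, almost surely,

$$f_\rho(x)=\sum_ic_i\,\frac{\rho-r_i}{\rho+r_i}\,e_i(x), \tag{4}$$

where the fraction is $1$ if $r_i=0$. Since $Q_\pm(1)=1$, the remaining indices satisfy

$$Ee_ie_j=\delta_{ij},\qquad Ee_i=c_i,\qquad\sum_ic_i^2=1,\qquad\sum_ic_i^2r_i\leqslant1.$$

We use Eq. (4) to define $f_\rho$ for all complex $\rho\notin(-\infty,0)$. By orthonormality,

$$E|f_\rho(x)|^2=\sum_ic_i^2\left|\frac{\rho-r_i}{\rho+r_i}\right|^2. \tag{5}$$

As $\rho\to\infty$, we have $f_\rho(x)=1-2g(x)/\rho+O(|\rho|^{-2})$, where $g=\sum_ic_ir_ie_i$. Note that $Eg=\sum_ic_i^2r_i\leqslant1$.

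### A.3 Counting zeros

The next lemma is a form of Carleman's formula.

**Lemma 2** *Let $F$ be holomorphic for $\operatorname{Re}z>0$ and continuous for $\operatorname{Re}z\geqslant0$. Suppose that $F(z)=1-2g/z+O(|z|^{-3/2})$ as $z\to\infty$, with $g$ real. If $z_1,\dots,z_n$ are positive zeros of $F$, repeated at most according to multiplicity, then*

$$\sum_kz_k\leqslant g+\frac1{2\pi}\int_{-\infty}^\infty\log|F(it)|\,dt.$$

*Proof.* Let $B(z)=\prod_k(z-z_k)/(z+z_k)$. The function $F/B$ is bounded and holomorphic, and has modulus $|F|$ on the imaginary axis. The Poisson–Jensen inequality (Garnett, 1981, Chapter II) gives, for large real $s$,

$$\log|F(s)|-\log B(s)\leqslant\frac1\pi\int\frac{s}{s^2+t^2}\log|F(it)|\,dt.$$

Multiply by $s/2$ and let $s\to\infty$. The left side tends to $\sum_kz_k-g$. On the right side, $\log|F(it)|=O(|t|^{-3/2})$ at infinity, so its positive part is integrable. We conclude by monotone convergence, applied to the positive and negative parts separately. ∎

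We apply the lemma to $F(z)=f_{\rho(z)}(x)$ for two maps $z\mapsto\rho(z)$. Both are holomorphic in the right half-plane and continuous on its closure, avoid $(-\infty,0)$, and satisfy $1/\rho(z)=1/z+O(|z|^{-3/2})$. For such a map, Eq. (4) shows that

$$\big||F(it)|^2-1\big|\leqslant K(1+\|x\|^2)(1+|t|)^{-3/2}$$

for some constant $K$. The positive part of $\log|F(it)|$ is therefore jointly integrable in $(x,t)$. Fubini's theorem and Jensen's inequality give

$$E\sum_kz_k(x)\leqslant1+\frac1{4\pi}\int_{-\infty}^\infty\log E|f_{\rho(it)}(x)|^2\,dt. \tag{6}$$

### A.4 Proof of Proposition 1

Take $\rho(z)=z$. When $\rho$ is imaginary, every fraction in Eq. (5) has modulus one, so $E|f_{it}(x)|^2=1$. The integral in Eq. (6) vanishes, and $z_k=\rho_k$. ∎

### A.5 Proof of Proposition 2

Take $\rho(z)=q(z)^2$, where $q(z)=\sqrt{z+1/4}-1/2$, so that $z=q^2+q$. If $\operatorname{Re}z\geqslant0$ and $z\neq0$, then $\operatorname{Re}q>0$. Hence this map has the properties required in Section A.3. Each switching ratio gives a zero $z_k=\rho_k+\sqrt{\rho_k}$ of the same multiplicity.

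For $z=it$ with $t>0$, write $q=\xi+i\eta$. Then

$$\eta^2=\xi^2+\xi,\qquad t=(2\xi+1)\eta,\qquad\rho=-\xi+2i\xi\eta.$$

For every $r\geqslant0$,

$$\left|\frac{\rho-r}{\rho+r}\right|^2=1+\frac{4r\xi}{|\rho+r|^2}\leqslant1+\frac{r}{\xi\eta^2}\leqslant1+\frac r{\xi^3}.$$

Eq. (5) thus gives $E|f_\rho|^2\leqslant1+\xi^{-3}$. Moreover,

$$\frac{dt}{d\xi}=4\eta+\frac1{2\eta}\leqslant4\xi+2+\frac1{2\sqrt\xi}.$$

Negative values of $t$ contribute equally, by conjugation. For $0<s<3$, integration by parts gives

$$\int_0^\infty\xi^{s-1}\log(1+\xi^{-3})\,d\xi=\frac3s\int_0^\infty\frac{\xi^{s-1}}{1+\xi^3}\,d\xi=\frac{\pi}{s\sin(\pi s/3)}.$$

Using this with $s=2$, $1$ and $1/2$ in Eq. (6), we obtain

$$E\sum_k\left(\rho_k+\sqrt{\rho_k}\right)\leqslant1+\frac1{2\pi}\left(\frac{4\pi}{\sqrt3}+\frac{4\pi}{\sqrt3}+2\pi\right)=2+\frac4{\sqrt3}<5.\qquad∎$$

## B Proof of the lower bound on the length

We first build a function of the form in Eq. (4) with $n$ sign changes and small coefficients. We then realize it as the decision value at a heavy atom.

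### B.1 A rational function with many sign changes

Let $r_0=1$ and $r_k=1/(40k^2)$ for $1\leqslant k\leqslant n$. Choose distinct points $z_1,\dots,z_n$ in the interior of $I=[1/(160n^2),\,1/(80n^2)]$. By partial fractions,

$$\frac{\rho}{\rho+1}\prod_{k=1}^n\frac{\rho-z_k}{\rho+r_k}=\sum_{k=0}^n\alpha_k\frac{\rho}{\rho+r_k}=\frac12+\sum_{k=0}^n\frac{\alpha_k}2\,\frac{\rho-r_k}{\rho+r_k}, \tag{7}$$

where the $\alpha_k$ are nonzero and sum to one. For $k\geqslant1$, with products over $1\leqslant j\leqslant n$,

$$|\alpha_k|=\frac{r_k}{1-r_k}\cdot\frac{\prod_j(1+z_j/r_k)}{\prod_{j\neq k}|1-k^2/j^2|}.$$

Since $z_j/r_k\leqslant k^2/(2n^2)$, the upper product is at most $e^{k^2/(2n)}$. The lower product equals

$$\frac{(n-k)!\,(n+k)!}{2\,(n!)^2}=\frac12\prod_{i=1}^k\frac{n+i}{n-k+i}\geqslant\frac12\left(1+\frac kn\right)^k\geqslant\frac12e^{k^2/(2n)}.$$

Therefore $|\alpha_k|\leqslant2/(39k^2)$. It follows that $\sum_{k\geqslant1}|\alpha_k|\leqslant0.1$ and $0.9\leqslant\alpha_0\leqslant1.1$.

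Let $\nu_k=\alpha_k/2$ for $k\leqslant n$, and $\nu_{n+1}=1/2$. Then $\sum_k\nu_k=1$ and $\|\nu\|_1\leqslant1.1$. The function in Eq. (7) has strictly alternating signs at $n+1$ points of $I$. If $r_{n+1}\in(0,1)$ is small enough, so does

$$F(\rho)=\sum_{k=0}^{n+1}\nu_k\,\frac{\rho-r_k}{\rho+r_k}.$$

### B.2 The distribution. Proof of Proposition 3.

Let $c_k=(|\nu_k|/\|\nu\|_1)^{1/2}$ and $K=\sum_kc_k^2r_k$. Then $0.4\leqslant c_0^2\leqslant K\leqslant1$. We take as input space the hyperplane $\{x\in\mathbb R^{n+2}:c^\top x=1\}$, which has dimension $n+1$. The coordinates $e_k(x)=x_k$ form a basis of its affine functions, and $1=\sum_kc_ke_k$. Define

$$Q_+\Big(\sum_ks_ke_k\Big)=\sum_ks_k^2,\qquad Q_-\Big(\sum_ks_ke_k\Big)=\frac1K\sum_kr_ks_k^2.$$

Both forms take the value one at the constant function $1$.

The point $x^*$ with coordinates $\nu_k/c_k$ lies in the hyperplane, and $\|x^*\|^2=\|\nu\|_1^2<4/3$. Hence $f(x^*)^2\leqslant\frac43Q_+(f)$ for all affine $f$. By Lemma 1, we can represent $Q_-$ by a Gaussian $P_-$, and $Q_+$ by a mixture $P_+$ of a Gaussian and an atom of mass $3/4$ at $x^*$.

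By Eq. (4), $f_\rho(x^*)=F(K\rho)$. Thus $v$ is alternately at least $3/4$ and at most $1/4$ at $n+1$ ratios in $K^{-1}I\subset[1/(160n^2),1]$. Its variation on that interval is at least $n/2$. ∎

## C Proof that arbitrary curves occur

Throughout, $\phi$ is neither quadratic nor exponential. It is not affine either, since $\phi\geqslant0$ and $\phi'(0)<0$. Its second derivative $\phi''$ is a nonnegative measure with no atom at $0$. For a smooth compactly supported function $\chi$, we write

$$g(\chi)=-\int\chi(s)\phi'(s)\,ds,\qquad k(\chi)=\int\chi(s)\,\phi''(ds).$$

### C.1 An atom whose decision value is stationary

Let the positive class consist of an atom of mass $m$ at the origin of $\mathbb R^2$ and a measure $\mu$ of mass $1-m$. Let the negative class be its image under $(x_0,x_1)\mapsto(-x_0,x_1)$. With $\theta=(w_0,w_1,b)$, the unregularized objective at cost ratio $r$ is proportional to

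$$B_r(\theta)=rF(w_0,w_1,b)+F(w_0,-w_1,-b),$$

where $F(\theta)=m\phi(b)+\int\phi(w_0x_0+w_1x_1+b)\,d\mu$.

**Lemma 3** *We can choose $m\in(0,1)$ and a compactly supported $\mu$, with no mass on the line $x_0=0$, such that $F$ is $C^2$ near $(1,0,0)$, the Hessian of $B_1$ at that point is positive definite, and as $r\to1$ the function $B_r$ has a minimizer*

$$\theta(r)=\big(1,\ \tfrac12(r-1),\ 0\big)+o(r-1).$$

*If $\phi$ is Lipschitz, $m$ can be taken arbitrarily close to one.*

*Proof.* We normalize the total mass at the end.

**Two densities.** We first find smooth compactly supported $\chi_1,\chi_2\geqslant0$ such that, with $g_i=g(\chi_i)$ and $k_i=k(\chi_i)$,

$$\int s\phi'(s)(\chi_1+\chi_2)(s)\,ds=0,\qquad k_1,k_2>0,\qquad\frac{g_1}{k_1}\neq\frac{g_2}{k_2}. \tag{8}$$

Take a bounded open interval around $0$ on which $\phi$ is neither affine nor exponential. Let $\chi$ be smooth, positive on this interval and zero elsewhere. Since $s\phi'(s)$ takes both signs near $0$, we can arrange that $\int s\phi'(s)\chi(s)\,ds=0$. We have $k(\chi)>0$, and we set $q=g(\chi)/k(\chi)$.

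The distribution $\phi'+q\phi''$ does not vanish on the interval, because $\phi$ would otherwise be exponential or constant there. So some test function $\psi$ supported in the interval has $g(\psi)\neq qk(\psi)$. Then $\chi_{1}=\chi/2+\tau\psi$ and $\chi_{2}=\chi/2-\tau\psi$ satisfy Eq. (8) for small $\tau>0$.

**The measure.** Let

$$q_i=\frac{g_i}{k_i},\qquad\bar q=\left(\frac{k_1q_1^2+k_2q_2^2}{k_1+k_2}\right)^{1/2},\qquad\alpha_i=\frac{q_i+\bar q}2,\qquad g_0=\frac12\sum_{i=1}^2k_i(\bar q-q_i).$$

Since $q_1\neq q_2$, we have $\alpha_1\neq\alpha_2$, and $g_0>0$ by the Cauchy–Schwarz inequality. Direct substitution gives

$$\sum_{i=1}^2k_i\alpha_i^2=g_1\alpha_1+g_2\alpha_2,\qquad\sum_{i=1}^2k_i\alpha_i=g_0+g_1+g_2. \tag{9}$$

Let $\mu$ have density $\chi_i(x_0)$ on the line $x_1=\alpha_i$, for $i=1,2$, and give the atom the mass $M=g_0/|\phi'(0)|$.

A change of variables shows that the integral against $\mu$ is smooth in $\theta$ for $w_0>0$. At $(1,0,0)$,

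$$\nabla F=-(0,\ g_1\alpha_1+g_2\alpha_2,\ g_0+g_1+g_2),$$

so $\nabla B_1=0$. The Hessian of $B_1$ is block diagonal. Its $w_0$ entry is $2\int s^2(\chi_1+\chi_2)\,\phi''(ds)>0$, and its $(w_1,b)$ block is

$$2\sum_{i=1}^2k_i\begin{pmatrix}\alpha_i^2&\alpha_i\\\alpha_i&1\end{pmatrix}+2M\phi''(0)\begin{pmatrix}0&0\\0&1\end{pmatrix},$$

which is positive definite. The implicit function theorem gives a $C^1$ path of minimizers with $\nabla^2B_1\,\theta'(1)=-\nabla F$. By Eq. (9), $\theta'(1)=(0,\frac12,0)$. After normalization, $m=M/(M+\int\chi_1+\int\chi_2)$.

**Lipschitz losses.** In this case $\phi''$ is a finite measure, and $\phi'(s)\to-\ell$ as $s\to-\infty$ for some $\ell\in(0,\infty)$. Let $\psi_1$ be a smooth probability density supported in $[-2,-1]$. Let $\psi_2$ be one supported where $s\phi'(s)<0$. For large $T$, take instead

$$\chi_1(s)=T^{-2}\psi_1(s/T)+T^{-3}\chi(s),\qquad\chi_2=\chi+c_T\psi_2.$$

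Since $\int s\phi'(s)\chi_1(s)\,ds\in(0,2\ell]$, the first condition in Eq. (8) determines a bounded $c_T>0$.

As $T\to\infty$, we have $g_1\sim\ell/T$ and $0<k_1=o(T^{-2})$. Meanwhile $k_2\geqslant k(\chi)$, and $g_2$, $\int\chi_1$ and $\int\chi_2$ stay bounded. Thus Eq. (8) holds for large $T$, and

$$2g_0\geqslant(k_2g_1^2/k_1)^{1/2}-g_1-g_2\to\infty.$$

Hence $m\to1$. ∎

### C.2 Coordinates that follow prescribed functions

We use the following case of the theorem of Leshno et al. (1993): if $\sigma:\mathbb R\to\mathbb R$ is continuous and is not a polynomial, then the functions $t\mapsto\sigma(c+at)$, for $a,c\in\mathbb R$, span a dense subspace of $C(I)$ for every compact interval $I$.

For a finite nonnegative measure $\nu$ with compact support in $\mathbb R^{2+N}$, let

$$H_\nu(t,\omega)=\int\phi(x_0+tx_1+\omega^\top x')\,d\nu(x_0,x_1,x'),\qquad t\in[0,1],\quad\omega\in\mathbb R^N.$$

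**Lemma 4** *Let $U,V\in C([0,1])$ and $\varepsilon>0$. There are an integer $N$, a measure $\nu$, vectors $a_\pm\in\mathbb R^N$, a continuous path $\omega(t)$ and a radius $\eta>0$ such that, for all $t\in[0,1]$:*

*(i) if $\|\omega-\omega(t)\|=\eta$, then $H_\nu(t,\omega)\geqslant H_\nu(t,\omega(t))+\eta^2/4$;*

*(ii) if $\|\omega-\omega(t)\|\leqslant\eta$, then $|a_-^\top\omega-U(t)|\leqslant\varepsilon$ and $|a_+^\top\omega-V(t)|\leqslant\varepsilon$.*

*If $\phi$ is not a polynomial, we can take $N=2$.*

*Proof.* Consider the functions $H_\nu(t,\omega)+G(t)$ with $G$ continuous. Let $\mathcal K$ be their closure under locally uniform convergence. It is a convex cone.

It suffices to find $K\in\mathcal K$ that is $1$-strongly convex in $\omega$, with a continuous minimizer $\omega(t)$ such that $a_-^\top\omega(t)$ and $a_+^\top\omega(t)$ are within $\varepsilon/2$ of $U(t)$ and $V(t)$. A small $\eta$ then gives (ii). Approximating $K$ within $\eta^2/8$ on the compact set $\{(t,\omega):\|\omega-\omega(t)\|\leqslant\eta\}$ gives (i).

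The cone contains each $\omega_j^2$. Indeed, with $\chi$ as in Section C.1, as $\tau\to0$,

$$\tau^{-2}\int\big[\phi(s+\tau\omega_j)+\phi(s-\tau\omega_j)-2\phi(s)\big]\chi(s)\,ds\to k(\chi)\,\omega_j^2.$$

**General case.** Let $\sigma(s)$ be the minimizer over $z\in\mathbb R$ of $\frac12z^2+\phi(s+z)$. The map $s\mapsto s+\sigma(s)$ is the proximal map of $\phi$, so it is Lipschitz and onto $\mathbb R$, and $-\sigma(s)\in\partial\phi(s+\sigma(s))$. If $\sigma$ were a polynomial, it would be affine, and then $\phi$ would be quadratic.

So $\sigma$ is not a polynomial, and $U$ and $V$ are within $\varepsilon/2$ of linear combinations of finitely many functions $\omega_j(t)=\sigma(c_j+a_jt)$. We take

$$K(t,\omega)=\sum_{j=1}^N\Big[\tfrac12\omega_j^2+\phi(c_j+a_jt+\omega_j)\Big].$$

**Non-polynomial losses.** Let $N=2$. The functions $W\in C([0,1])$ such that $\pm\omega_jW(t)\in\mathcal K$, for both signs and both $j$, form a closed linear space. This space contains $\phi(c'+at)-\phi(c+at)$ for $c<c'$, because as $\tau\downarrow0$,

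$$\tau^{-1}\int_c^{c'}\big[\phi(s+at\pm\tau\omega_j)-\phi(s+at)\big]\,ds\to\pm\omega_j\big[\phi(c'+at)-\phi(c+at)\big].$$

It therefore contains $G(t+s)-G(t)$ for $0<s\leqslant1$ and every $G$ in the span of the functions $\phi(c+at)$. By density, the same holds for every $G\in C([0,2])$. Taking difference quotients of a primitive, we see that the space is all of $C([0,1])$. We take $K=\frac12\|\omega\|^2-\omega_1U(t)-\omega_2V(t)$, whose minimizer is $(U(t),V(t))$. ∎

### C.3 Assembling the distribution. Proof of Proposition 4.

Take $m$ and $\mu$ from Lemma 3. Let $u_0=\mu(x_0<0)$, $v_0=\mu(x_0>0)$ and $S=(u_0,v_0)+[0,m]^2$. Write $\Gamma=(u_0+mU,\,v_0+mV)$, where $U$ and $V$ take values in $[0,1]$, and apply Lemma 4. We work in $\mathbb R^{2+N}$, with $x=(x_0,x_1,x')$ and $w=(w_0,w_1,\omega)$.

**Scales.** Let $h>0$ be small, and put $r=1+2ht$ and $\theta_t=\theta(r)$. All estimates below are for $h\to0$ and are uniform in $t\in[0,1]$. By Lemma 3, there is a positive $\tau=\tau(h)\to0$ such that $\|\theta_t-(1,ht,0)\|\leqslant\tau^3h$. Let $\delta=\tau^2h$ and $\zeta=\tau^3h^2$. Then

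$$\theta_t=(1,ht,0)+o(\delta),\qquad\delta=o(h),\qquad\delta^2=o(\zeta),\qquad\zeta/h=o(\delta). \tag{10}$$

**The data.** Let $\xi$ be uniform on $[0,1]$. Let $Y_\pm$ equal $(-\xi,0,a_\pm)$ with probability $1-\varepsilon$, and otherwise equal the constant vector that makes $EY_\pm=0$. Embed the two classes of Section C.1 in the plane $x'=0$, and make two changes:

- In each class, replace the atom at the origin by $m$ times the law of $\delta Y_\pm$.
- Add to the negative class the image of $\zeta\nu$ under $(x_0,x_1,x')\mapsto-(x_0,x_1/h,x')$.

Normalize the resulting measure on inputs and labels. The asymmetry with $\gamma/(1-\gamma)=r$ has cost ratio $\rho(t)=r/(1+\zeta\nu(\mathbb R^{2+N}))$. This is affine and increasing in $t$, and tends to one.

At this asymmetry, Eq. (1) is proportional to $J=B_r(\theta)+\zeta\widetilde H+D$, where

$$\widetilde H=\int\phi\big(-b+w_0x_0+(w_1/h)x_1+\omega^\top x'\big)\,d\nu,$$

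$$D=mr\big[E\phi(b+\delta w^\top Y_+)-\phi(b)\big]+m\big[E\phi(-b-\delta w^\top Y_-)-\phi(-b)\big]+\lambda'\|w\|^2,$$

and $\lambda'=O(\lambda)$. Multiplying all inputs by a constant has the same effect as dividing $\lambda$ by its square. We may therefore assume that $\lambda'\leqslant\delta^2$.

**Locating the minimizers.** Consider the compact convex set

$$\mathcal B_t=\{(\theta,\omega):\ \|\theta-\theta_t\|\leqslant\delta,\ \|\omega-\omega(t)\|\leqslant\eta\}.$$

Three estimates hold on $\mathcal B_t$:

- $B_r(\theta)-B_r(\theta_t)\geqslant c\|\theta-\theta_t\|^2$ for a constant $c>0$, by Lemma 3.
- $\widetilde H=H_\nu(t,\omega)+o(1)$, and $\widetilde H$ is $O(1/h)$-Lipschitz in $\theta$. This holds because $w_1/h=t+o(1)$ and $\phi$ is locally Lipschitz.
- $D=O(\delta^2)$ and $\nabla_\theta D=o(\delta)$. This follows by Taylor expansion, since $\phi$ is $C^2$ near $0$ and $EY_\pm=0$.

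Let $(\theta,\omega)$ minimize $J$ on $\mathcal B_t$. Comparison with $(\theta_t,\omega)$ gives

$$c\|\theta-\theta_t\|^2\leqslant\big(O(\zeta/h)+o(\delta)\big)\|\theta-\theta_t\|.$$

By Eq. (10), $\|\theta-\theta_t\|=o(\delta)$. If we had $\|\omega-\omega(t)\|=\eta$, then Lemma 4(i) would give

$$J(\theta,\omega)-J(\theta_t,\omega(t))\geqslant\zeta\big(\eta^2/4-o(1)\big)-O(\delta^2)>0,$$

a contradiction. For small $h$, all minimizers on $\mathcal B_t$ are thus interior. By convexity, they are exactly the global minimizers of $J$.

**The ROC point.** Every minimizer has $b=o(\delta)$, $w_0=1+o(1)$ and $w_1=o(1)$. Since $\mu$ has no mass on $x_0=0$, it and its mirror image contribute $v_0+o(1)$ to $v$ and $u_0+o(1)$ to $u$. The added negative points have mass $o(1)$. Finally,

$$f\big(\delta(-\xi,0,a_\pm)\big)=\delta\big(a_\pm^\top\omega-\xi+o(1)\big).$$

By Lemma 4(ii), the probability that $\delta Y_+$ is classified as positive is within $2\varepsilon+o(1)$ of $V(t)$. The same holds for $\delta Y_-$ and $U(t)$. For small $h$, each coordinate of the ROC point is therefore within $3\varepsilon$ of that of $\Gamma(t)$. As $\varepsilon$ was arbitrary, the main statement follows.

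If $\phi$ is not a polynomial, then $N=2$ and $d=4$. If $\phi$ is Lipschitz, we take $m$ close to one. Every continuous curve in $[0,1]^2$ is then uniformly close to its projection onto $S$, to which the construction applies. ∎
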